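# A SHORT PROOF OF FINITE TERMINATION FOR THE ℓ∞ PENALTY CONTINUATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A short, self-contained proof is given that the penalty continuation method of Pınar and Elhedhli solves a linear ℓ∞ problem and its dual in finitely many iterations. Arithmetic and line searches are taken to be exact. As in the original proof, each bisection step is taken to reduce the penalty parameter by at least a fixed factor. The key fact is that the constraint violations at a minimizer of the penalty function sum to the parameter. Hence the active equations are consistent once the parameter falls below the smallest nonzero least squares error of a subsystem. The same fact yields the characterization of the whole solution set. Finiteness of the inner Newton iteration is also proved. No rank or nondegeneracy assumption is needed.

*AMS subject classification:* 65K05, 90C05.

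*Key words:* ℓ∞ approximation, quadratic penalty, Newton's method, finite termination.

## 1 Introduction.

This note simplifies the analysis of a finite algorithm for the problem

$$\min_{x\in\mathbb R^n}\|Ax-b\|_\infty ,$$

where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ are arbitrary. With $e$ the vector of ones, the problem becomes the linear program

$$[\mathrm P]\qquad \min\ y\quad\text{s.t.}\quad Ax-ye\le b,\quad Ax+ye\ge b,$$

whose dual is

$$[\mathrm D]\qquad \max\ b^T(v-u)\quad\text{s.t.}\quad A^T(v-u)=0,\quad e^T(u+v)=1,\quad u,v\ge0 .$$

These programs can be solved by simplex methods [1] or interior point methods [13]. Pınar and Elhedhli [12], building on [7, 10], instead minimize a quadratic penalty function for decreasing values of a parameter $t$ and extrapolate to $t=0$. Their main theorem [12, Theorem 4.2] says that this process ends with an optimal primal-dual pair after finitely many iterations. They also show that, for small $t$, extrapolation describes every solution of [P] [12, Theorem 2.8]. We prove both results, for the algorithm as specified in Section 3.

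The proof in [12] describes the sets of minimizers through a dual quadratic program and follows these sets as $t$ varies. It shows that two kinds of sign patterns stabilize, and then applies a limit theorem for penalty methods. For the inner Newton iteration it refers to Madsen and Nielsen [6]. For the related Huber and $\ell_1$ problems, restrictions in the finiteness results were removed by Chen and Pınar [3] and by Pınar [11].

Exactness of the dual solution for small $t$ also follows from the perturbation theorem of Mangasarian and Meyer [9]; see Mangasarian [8]. González-Sanz and Nutz [4] determine the sharp threshold for this exactness. That result concerns the regularized solution, and leaves the two loops of the algorithm to be analyzed.

The present proof is simpler in three respects:

1. The study of the solution paths is replaced by one inequality, (2.6) below. The termination proof never compares the sets of minimizers for different values of $t$.
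2. Both loops are handled by the same count. Each step either makes a fixed amount of progress or strictly enlarges the active set.
3. No convergent subsequence, strong duality theorem or perturbation theorem is used. The tools are the normal equations, weak duality and calculus.

Several ingredients are borrowed, although all are proved here. The least squares meaning of the extrapolated point, the breakpoint step of Lemma 2.2 and the use of complementarity in Theorem 2.3 come from [12]. Proving a Newton method finite through descent and growth of the active set is an idea from the work of Han [5] (see also [2]) and of Madsen and Nielsen [6]. Our contribution is the use of (2.6) and the short argument that results.

Section 2 treats the penalty function and the solution set. Section 3 states the algorithm, and Section 4 proves that it is finite.

## 2 The quadratic penalty function.

Write $z=(x,y)$, let $c$ be the last unit vector of $\mathbb R^{n+1}$, and put

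$$B=\begin{bmatrix}A&-e\\-A&-e\end{bmatrix},\qquad \beta=\begin{bmatrix}b\\-b\end{bmatrix},\qquad r(z)=Bz-\beta .$$

Then $z$ is feasible for [P] exactly when $r(z)\le0$, and

$$r_i(z)+r_{m+i}(z)=-2y,\qquad i=1,\dots,m. \tag{2.1}$$

For $t>0$ the penalty function is

$$F(z,t)=ty+\tfrac12\|r(z)_+\|^2 ,$$

where $r_+$ is the componentwise positive part and unmarked norms are Euclidean. Let $M_t$ be the set of minimizers of $F(\cdot,t)$, and let $X$ be the solution set of [P]. The *violated set* and the *active set* at $z$ are

$$S(z)=\{i:r_i(z)>0\},\qquad I(z)=\{i:r_i(z)\ge0\}.$$

They encode the binary and the extended binary vectors of [12].

A subscript $J\subseteq\{1,\dots,2m\}$ selects rows, and $P_J=B_J^TB_J$. The matrix $P_J$ has the same range as $B_J^T$ and the same null space as $B_J$. We denote this null space by $\mathcal N_J$.

### 2.1 Basic properties of the minimizers.

The function $F(\cdot,t)$ is convex. Its gradient $tc+B^Tr(z)_+$ is Lipschitz with constant $L=\|B\|^2$. It is also bounded below. Indeed, $F\ge0$ if $y\ge0$, while for $y<0$ equation (2.1) gives a residual of at least $|y|$, so that $F\ge ty+y^2/2\ge-t^2/2$.

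By convexity,

$$z\in M_t\iff B^Tr(z)_+=-tc. \tag{2.2}$$

The last row of this equation reads

$$\|r(z)_+\|_1=t. \tag{2.3}$$

With $w=(u,v)$, problem [D] maximizes $-\beta^Tw$ subject to $B^Tw=-c$ and $w\ge0$. Thus $r(z)_+/t$ is dual feasible for every $z\in M_t$. For any dual feasible $w$ and any point $z'=(x',y')$, the duality gap is

$$y'+\beta^Tw=-w^Tr(z'). \tag{2.4}$$

The gap is nonnegative when $z'$ is feasible. If, in addition, $r(z')$ vanishes on the support of $w$, the gap is zero and both points are optimal.

### 2.2 The minimizers for small t.

Define

$$\rho_J=\min_z\|r_J(z)\|,\qquad \tau=\min\{\rho_J:\rho_J>0\},$$

with $\tau=\infty$ if every $\rho_J$ is zero. There are finitely many sets $J$, so $\tau>0$.

Let $z\in M_t$, and let $J$ be either $S(z)$ or $I(z)$. By (2.2), $B_J^Tr_J(z)=-tc$. Hence $c$ lies in the range of $P_J$, and the system

$$P_Jd=c \tag{2.5}$$

is solvable. Every solution satisfies $B_J^Tr_J(z+td)=-tc+tc=0$. These are the normal equations for minimizing $\|r_J\|$. Together with (2.3) they give

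$$\|r_J(z+td)\|=\rho_J\le\|r_J(z)\|\le\|r_J(z)\|_1=t. \tag{2.6}$$

If $t<\tau$, this forces $\rho_J=0$, which proves our key lemma.

**LEMMA 2.1.** *Let $0<t<\tau$, $z\in M_t$ and $I=I(z)$. Then $r_I(z+td)=0$ for every solution $d$ of $P_Id=c$.*

Whenever the active residuals vanish in this way, we either obtain a solution or gain an active index.

**LEMMA 2.2.** *Let $t>0$, $z\in M_t$ and $I=I(z)$, and suppose that $r_I(z+td)=0$.*

*(a) If $z+td$ is feasible, then $z+td$ solves* [P] *and $r(z)_+/t$ solves* [D].

*(b) Otherwise, let $\alpha^*$ be the least $\alpha>0$ such that $r_j(z+\alpha td)=0$ for some $j\notin I$. Then $\alpha^*<1$, the point $z'=z+\alpha^*td$ lies in $M_{(1-\alpha^*)t}$, and $I(z')\supsetneq I$.*

PROOF. Part (a) follows from (2.4). In (b), the residuals outside $I$ are negative at $\alpha=0$, and one of them is positive at $\alpha=1$. So $\alpha^*$ exists and lies in $(0,1)$. At $z'$ these residuals are nonpositive and one is zero, while $r_I(z')=(1-\alpha^*)r_I(z)\ge0$. Therefore $I(z')\supsetneq I$ and $r(z')_+=(1-\alpha^*)r(z)_+$. Now apply (2.2). □

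### 2.3 The solution set.

This subsection is not needed for termination. It uses the fact that $M_t$ is nonempty, which Lemma 4.1 proves independently. As in [12], let $\mathcal D_S$ be the set of points that satisfy both constraints of every pair $\{i,m+i\}$ disjoint from $S$.

**THEOREM 2.3.** *(a) For each $t>0$, all points of $M_t$ have the same violated set $S_t$. This set is constant for $0<t<\tau$.*

*(b) Let $t_0>0$ be any number such that $S_t$ equals a fixed set $S$ on $(0,t_0]$. If $0<t\le t_0$, $z\in M_t$ and $P_Sd=c$, then*

$$X=(z+td+\mathcal N_S)\cap\mathcal D_S,$$

*and $r(z)_+/t$ solves* [D].

PROOF. (a) Real numbers satisfy $(p_+-q_+)^2\le(p-q)(p_+-q_+)$. So for $z,z'\in M_t$, (2.2) gives the standard estimate

$$\|r(z)_+-r(z')_+\|^2\le(z-z')^TB^T\big(r(z)_+-r(z')_+\big)=0 .$$

Thus $S_t$ is well defined.

Now let $t<\tau$ and $z\in M_t$. By Lemma 2.1 we may apply Lemma 2.2 repeatedly, starting at $z$. The active set cannot grow forever, so we reach a feasible point $z^*$ with $r_{I(z)}(z^*)=0$. For $0<\lambda\le1$, the residual at $z^*+\lambda(z-z^*)$ has positive part $\lambda r(z)_+$. By (2.2) this point lies in $M_{\lambda t}$, and so $S_{\lambda t}=S_t$.

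(b) The same construction, for a parameter below both $\tau$ and $t_0$, gives a feasible $z^*$ with $r_S(z^*)=0$. The dual feasible vector $w=r(z)_+/t$ has support $S$. By (2.4), $z^*$ and $w$ are optimal, and $X$ consists of the feasible points with $r_S=0$. Since $\rho_S=0$, (2.6) gives $r_S(z+td)=0$. Hence

$$z+td+\mathcal N_S=\{z':r_S(z')=0\}.$$

Feasible points lie in $\mathcal D_S$, so it remains to show that any $z'\in\mathcal D_S$ with $r_S(z')=0$ is feasible. By (2.4), $y'$ equals the optimal value, so $y'\ge0$. In a pair $\{i,m+i\}$ that meets $S$, one residual at $z'$ is zero, and the other is $-2y'\le0$ by (2.1). The remaining constraints hold because $z'\in\mathcal D_S$. □

## 3 The continuation algorithm.

The method of [12] starts from any $t>0$ and any point $z$. It alternates between the two procedures below, beginning with the first.

### 3.1 Minimizing F.

At the current point $z$, put $I=I(z)$ and let $g=-tc-B_I^Tr_I(z)$ be the negative gradient. The Newton system is

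$$P_Ih=g. \tag{3.1}$$

The following iteration is repeated until it returns a point.

1. If (3.1) is solvable, let $h$ be its minimum norm solution. If also $r_I(z+h)\ge0$ and $r_j(z+h)\le0$ for all $j\notin I$, return $z+h$.
2. If (3.1) is not solvable, let $h$ be the orthogonal projection of $g$ onto $\mathcal N_I$.
3. Replace $z$ by $z+\alpha h$, where $\alpha\ge0$ minimizes $F(z+\alpha h,t)$.

We read the line search of [12] as exact. The minimum in step 3 exists because $F$ is bounded below and has finitely many quadratic pieces on the ray.

Equation (3.1) is equivalent to

$$B_I^Tr_I(z+h)=-tc, \tag{3.2}$$

so a returned point lies in $M_t$ by (2.2). If the starting point is already in $M_t$, then $g=h=0$ and the point is returned unchanged.

### 3.2 Decreasing t.

Given $z\in M_t$, put $I=I(z)$ and take any solution $d$ of $P_Id=c$.

**Stop.** If $r_I(z+td)=0$ and $z+td$ is feasible, output $z+td$ and $(u,v)=r(z)_+/t$.

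**Case 1.** If $r_I(z+td)=0$ and $z+td$ is infeasible, let $\varepsilon$ be the breakpoint $\alpha^*$ of Lemma 2.2.

**Case 2.** If $r_I(z+td)\ne0$, choose $\varepsilon$ with

$$0<1-\varepsilon\le\kappa, \tag{3.3}$$

where $\kappa\in(0,1)$ is fixed throughout the run.

In both cases $(z,t)$ is replaced by $(z+\varepsilon td,\,(1-\varepsilon)t)$.

In [12], the value $\varepsilon$ in Case 2 comes from a bisection that aims at about half of the active set changes between $z$ and $z+td$. No stopping rule is given for the bisection, but the proof in [12, Section 4] takes reduction by a factor $\kappa$ to be a property of the procedure. Condition (3.3) states that property explicitly, and only for Case 2. Any bisection of $[0,1]$ that returns one of its first $q$ midpoints satisfies it with $\kappa=1-2^{-q}$. Nothing else about the choice of $\varepsilon$ will be used.

## 4 Finite termination.

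We begin with the inner loop.

**LEMMA 4.1.** *For every $t>0$ and every starting point, the iteration of Section 3.1 returns a point of $M_t$ after finitely many steps.*

PROOF. Fix $t$. We show that an iteration which does not return either strictly enlarges $I$, or lowers $F$ by at least a positive amount determined by $I$.

The Lipschitz bound gives $F(z+\alpha h,t)\le F(z,t)-\alpha g^Th+\frac12L\alpha^2\|h\|^2$. So when $g^Th>0$, the line search lowers $F$ by at least

$$\frac{(g^Th)^2}{2L\|h\|^2}. \tag{4.1}$$

*(i) The system (3.1) is not solvable.* Let $\Pi_I$ be the orthogonal projector onto $\mathcal N_I$. Since $\Pi_IB_I^T=0$, we have $h=\Pi_Ig=-t\Pi_Ic$. This vector is nonzero because $g$ is outside the range of $P_I$. As $g^Th=\|h\|^2$, the bound (4.1) equals $t^2\|\Pi_Ic\|^2/(2L)$.

In the remaining cases (3.1) is solvable, so $g^Th=\|B_Ih\|^2$ and $h\perp\mathcal N_I$. Any two points $z+h$ satisfying (3.2) differ by an element of $\mathcal N_I$. Hence the vector $\sigma=r_I(z+h)$ is determined by $I$.

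*(ii) Some component $\sigma_i$ is negative.* Since $r_i(z)\ge0$, we have $\|B_Ih\|\ge|\sigma_i|$. Since $h\perp\mathcal N_I$, we also have $\|B_Ih\|^2\ge\lambda_I\|h\|^2$, where $\lambda_I$ is the least positive eigenvalue of $P_I$. So (4.1) is at least $\lambda_I\sigma_i^2/(2L)$.

*(iii) $\sigma\ge0$.* The iteration does not return, so $r_j(z+h)>0$ for some $j\notin I$. In particular $h\ne0$, and hence $B_Ih\ne0$. For $0\le\alpha\le1$ we have $r_I(z+\alpha h)\ge0$, so $\varphi(\alpha)=F(z+\alpha h,t)$ has derivative

$$\varphi'(\alpha)=(\alpha-1)\|B_Ih\|^2+\sum_{j\notin I}r_j(z+\alpha h)_+\,(Bh)_j .$$

For $j\notin I$ we have $r_j(z)<0$, so $r_j(z+\alpha h)>0$ implies $(Bh)_j>0$. Thus $\varphi'(0)<0<\varphi'(1)$. By convexity, the line search selects an $\alpha\in(0,1)$ with $\varphi'(\alpha)=0$. There the first term is negative, so the sum is positive. The active set therefore gains an index and loses none.

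There are finitely many sets $I$, so steps of types (i) and (ii) lower $F$ by at least a fixed $\delta>0$. Since $F$ never increases and is bounded below, only finitely many such steps occur. At most $2m$ steps of type (iii) can occur in succession. □

The outer loop is counted in the same way. Let $t_{\rm init}$ be the initial parameter, and let $K$ be the least nonnegative integer with $\kappa^Kt_{\rm init}<\tau$.

By Lemma 2.1, Case 2 can occur only while $t\ge\tau$. By (3.3) it therefore occurs at most $K$ times. By Lemma 2.2(b), a Case 1 step produces a minimizer with a strictly larger active set, and the Newton iteration returns this minimizer unchanged. The active set of a minimizer is nonempty by (2.3), so at most $2m-1$ Case 1 steps occur in succession.

Hence $t$ is reduced at most $K+(K+1)(2m-1)$ times. Each minimization is finite by Lemma 4.1, so the algorithm stops. Its output is optimal by Lemma 2.2(a). This proves the main theorem.

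**THEOREM 4.2.** *For all $A$ and $b$, all starting values and all choices of $d$, the algorithm of Section 3, with exact line searches and Case 2 steps satisfying (3.3), stops after finitely many iterations with optimal solutions of* [P] *and* [D]*. It reduces $t$ fewer than $2m(K+1)$ times.*

## 5 Conclusions.

Finite termination of the ℓ∞ penalty continuation method rests on the inequality $\rho_I\le t$. Below the threshold $\tau$ the active equations are consistent, and every further reduction of $t$ adds an active index. The same argument describes the whole solution set, and it does not need the assumption of [12] that $A$ has rank $n$. The threshold enters only the analysis and is never computed. It can be very small, and no polynomial bound on the total work is claimed.
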